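# Sequential least squares for the chirp-like model: the limit law, and the number of fits that recovers least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chirp-like model is a sum of $p$ sinusoids and $q$ elementary chirps observed in stationary noise. Its sequential least squares estimator uses $r=p+q$ one-dimensional fits and has been stated to share the normal limit of the least squares estimator. We show that it does not, and we find the true limit law: a normal vector plus an independent vector of theta functions, with tails of order $R^{-6}$ and $R^{-4}$. We then prove, without any conjecture, that continuing the fits cyclically restores the least squares limit. For almost all frequencies exactly $2r-1$ fits are needed. More generally, $\kappa(r-1)+1$ fits suffice when an irrationality exponent is below $2\kappa$, and this threshold is sharp for one sinusoid and one chirp. Finally, least squares is asymptotically normal at every identifiable interior parameter value, and can be matched there by a procedure whose global searches are one-dimensional.

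## 1 Introduction

Least squares theory is classical for sums of sinusoids (Hannan [6]) and has been developed for chirps, whose phases are quadratic in time (Kundu and Nandi [7]). Fitting a chirp requires a two-dimensional search. To avoid it, Grover, Kundu and Mitra [1] introduced the *chirp-like model*
$$y(t)=\sum_{j=1}^{r}s_j(t;\theta_j^0)+X(t),\qquad s_j(t;A,B,\omega)=A\cos(\omega t^{d_j})+B\sin(\omega t^{d_j}),\tag{1}$$
for $t=1,\dots,n$. Here $r=p+q$, with $d_j=1$ for $j\le p$ (sinusoids) and $d_j=2$ for $j>p$ (chirps). We take $p,q$ as known, with $q\ge1$ and $r\ge2$, and call all the $\omega_j$ frequencies.

Following Prasad et al. [3] and Lahiri et al. [4], the authors of [1] fit and subtract one term at a time. Their main result is that this sequential estimator has the same normal limit as the least squares estimator (LSE). The equivalence is asserted again in the journal version [2], and for complex elementary chirps by Mittal et al. [5].

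The proof in [1] rests on its Lemma 5, which says that certain quadratic exponential sums are $o(\sqrt n)$. In [4] a number-theoretic conjecture plays this role. Such a bound conflicts with the work of Hardy and Littlewood [8]. This leaves two questions: what is the limit law of the sequential estimator, and can one-dimensional fits match the LSE at all?

We answer both.

* Cyclic refitting matches the LSE, with an explicit number of fits (Theorem 7). The number $2r-1$ is exact for almost all frequencies. The Diophantine threshold is sharp when $p=q=1$ (Theorem 3).
* The original sequential estimator has a heavy-tailed limit law, which we determine for all $p$ and $q$ (Theorem 6). For $p=q=1$ the stated normal limit fails whenever $\omega_2^0/\pi$ is irrational (Theorem 2).
* Identifiability is the only condition on the frequencies needed for the asymptotic normality of the LSE, and for matching it by one-dimensional searches (Theorems 4 and 8).

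Cyclic refitting is the idea of the RELAX algorithm of Li and Stoica [14]. Limit laws for a single quadratic sum, including the tail exponents 4 and 6, are due to Jurkat and van Horne [10], Marklof [11], and Cellarosi and Marklof [12]; see [13] for sums in several variables. Here we need the joint law of sums whose coefficients $\omega_l$, $\omega_l\pm\omega_j$ are linearly dependent. We obtain it by combining an invariance argument of Chaika and Eskin [18] with disjointness in the sense of Furstenberg [19].

Section 2 treats one sinusoid plus one chirp, and Section 3 the general model. Section 4 compares the results with the simulations in [1], and Section 5 concludes. Proofs are in the appendices.

## 2 One Component Chirp-like Model

The theorems of this section concern $p=q=1$, where we write $\alpha=\omega_1^0$ and $\beta=\omega_2^0$. The assumptions and definitions apply to all $p,q$. Let $\Theta=[-M,M]^2\times[0,\pi]$, let $\vartheta=(\theta_1,\dots,\theta_r)$, and write $s(t;\vartheta)=\sum_js_j(t;\theta_j)$.

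**Assumption 1.** $X(t)=\sum_{k\in\mathbb Z}a(k)\varepsilon(t-k)$, where $\sum|a(k)|<\infty$ and the $\varepsilon(t)$ are i.i.d. with mean $0$ and variance $\sigma^2<\infty$.

**Assumption 2.** $\vartheta^0$ is interior to $\Theta^r$, and $z_j=A_j^0-iB_j^0\ne0$ for every $j$.

We measure errors in the scaled coordinates $v=(v_1,\dots,v_r)$, where
$$v_j=\big(A_j-A_j^0,\ B_j-B_j^0,\ n^{d_j}(\omega_j-\omega_j^0)\big)^T.$$
Thus $\sqrt n\,v$ is the normalised error of [1]. Put $\phi_j(t)=\omega_j^0t^{d_j}$ and $s_j^0=s_j(\cdot\,;\theta_j^0)$. The gradient of $s_j$ at $v_j=0$ is
$$g_j(t)=\operatorname{Re}\big[f_j(t/n)e^{i\phi_j(t)}\big],\qquad f_j(x)=(1,\,-i,\,iz_jx^{d_j})^T.$$
Define
$$\Sigma_j=\tfrac12\operatorname{Re}\int_0^1f_j\bar f_j^{\,T}dx,\qquad 
\tau_j=\begin{cases}\sigma^2\big|\sum_ka(k)e^{ik\omega_j^0}\big|^2,&j\le p,\\ \sigma^2\sum_ka(k)^2,&j>p,\end{cases}\qquad V=\operatorname{diag}(\tau_j\Sigma_j^{-1}).$$

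### 2.1 Least Squares Estimators

The LSE minimises $Q(\vartheta)=n^{-1}\sum_{t=1}^n(y(t)-s(t;\vartheta))^2$ over $\Theta^r$. Its scaled error is $\hat v$, with terms of the same type labelled so as to minimise $|\hat v|$. All minimisers are chosen measurably.

**Theorem 1.** *Let $p=q=1$, let Assumptions 1 and 2 hold, and let $\beta/\pi$ be irrational. Then $\hat v\to0$ a.s. and $\sqrt n\,\hat v\xrightarrow{d}\mathcal N(0,V)$.*

*Proof.* This is a case of Theorem 4. ∎

For the sinusoid, the factor $\tau_1$ is the one familiar from [6]. It corrects the factor $\sigma^2\sum a(k)^2$ of [1].

### 2.2 Sequential Least Squares Estimators

Start with all fitted terms equal to zero, and perform the following steps for $m=1,2,\dots$.

**Step $m$.** Take $j\in\{1,\dots,r\}$ with $j\equiv m\pmod r$. Replace $\theta_j$ by a minimiser of $Q$ over $\theta_j\in\Theta$, keeping the other terms fixed.

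We call each step a *fit*. It is a one-dimensional search, because $Q$ is quadratic in the amplitudes. Let $\tilde v^{[\kappa]}$ be the scaled error after $\kappa(r-1)+1$ fits. Then $\tilde v=\tilde v^{[1]}$ is the error of the sequential estimator of [1].

**Theorem 2.** *Under the hypotheses of Theorem 1, $\sqrt n\,\tilde v_1$ does not converge in distribution to any law with mean zero.*

*Proof.* See Appendix C.1. ∎

The *irrationality exponent* $\mu(x)\in[2,\infty]$ of an irrational $x$ is the infimum of those $\mu'$ for which only finitely many fractions satisfy $|x-a/h|<h^{-\mu'}$. It equals $2$ for almost every $x$ and is unchanged when $x$ is multiplied by a nonzero rational.

**Theorem 3.** *Under the hypotheses of Theorem 1, fix $\beta$, the amplitudes and an integer $\kappa\ge1$.*

*(a) If $\mu(\beta/\pi)<2\kappa$, then $\sqrt n(\tilde v^{[\kappa]}-\hat v)\to0$ a.s., for every $\alpha\in(0,\pi)$.*

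*(b) If $\mu(\beta/\pi)>2\kappa$, then $\sqrt n\,\tilde v^{[\kappa]}$ is not tight, for all $\alpha$ in a dense $G_\delta$ subset of $(0,\pi)$.*

*Proof.* Part (a) is a case of Theorem 7. For (b) see Appendix C.2. ∎

## 3 Multiple Component Chirp-like Model

Call $\vartheta^0$ *identifiable* if every $\vartheta\in\Theta^r$ with $s(t;\vartheta)=s(t;\vartheta^0)$ for all $t\ge1$ is obtained from $\vartheta^0$ by permuting terms of the same type.

Distinct frequencies do not ensure this. Since $t^2\equiv0$ or $1\pmod 3$, any two of $1,e^{2\pi it^2/3},e^{4\pi it^2/3}$ span the same space. So for $0<\beta<\pi/3$ and large $M$, two chirps with frequencies $\beta$ and $2\pi/3+\beta$ can be rewritten with frequencies $\beta$ and $2\pi/3-\beta$.

Some results use the following conditions. The second is also imposed in [1].

**Assumption 3.** The frequencies $\omega_1^0,\dots,\omega_p^0$ are distinct. The numbers $\omega_l^0/\pi$ for $l>p$, and $(\omega_l^0\pm\omega_j^0)/\pi$ for $p<j<l$, are irrational. We write $\mu$ for the largest of their irrationality exponents.

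**Assumption 4.** $|z_1|>\dots>|z_p|$ and $|z_{p+1}|>\dots>|z_r|$.

Almost every frequency vector $\omega^0$ satisfies Assumption 3 with $\mu=2$.

### 3.1 Least Squares Estimators

Let $\gamma(h)=EX(0)X(h)$, let $g$ stack $g_1,\dots,g_r$, and put
$$\Lambda(h)=\lim_{n\to\infty} n^{-1}\sum_{t=1}^ng(t)g(t+h)^T.$$
These limits exist by Lemma 3(b).

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $\vartheta^0$ be identifiable. Then $\hat v\to0$ a.s., $\Lambda(0)$ is invertible, and*
$$\sqrt n\,\hat v\xrightarrow{d}\mathcal N\Big(0,\ \Lambda(0)^{-1}\sum_{h\in\mathbb Z}\gamma(h)\Lambda(h)\,\Lambda(0)^{-1}\Big).$$
*Assumption 3 implies identifiability, and under it this covariance equals $V$.*

*Proof.* See Appendix B.1. ∎

Identifiability cannot be dropped, since no estimator is consistent at two essentially different parameter values with the same signal.

### 3.2 Sequential Least Squares Estimators

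The chirps not yet removed when term $j$ is first fitted produce a deterministic bias:
$$b_{j,n}=\frac1{\sqrt n}\,\Sigma_j^{-1}\sum_{l>\max(j,p)}\ \sum_{t=1}^ng_j(t)s_l^0(t),\qquad b_n=(b_{1,n},\dots,b_{r,n}).\tag{2}$$

**Theorem 5.** *Under Assumptions 1–4, $\tilde v\to0$ a.s. If also $\mu<4$, then*
$$\sqrt n\,\tilde v=\sqrt n\,\hat v+b_n+o_P(1).$$

*Proof.* See Appendix B.2. ∎

For almost all frequencies the sequence $b_n$ has no limit, but it does have a limiting distribution.

**Theorem 6.** *Let Assumption 1 hold and fix amplitudes as in Assumptions 2 and 4. Let $\mathbf b=(\mathbf b_1,\dots,\mathbf b_r)$ be the random vector of theta functions defined in (11), whose law depends only on $p$, $q$ and the amplitudes. Let $Z\sim\mathcal N(0,V)$ be independent of $\mathbf b$.*

*(a) For almost every $\omega^0\in(0,\pi)^r$ and every bounded continuous $\psi$,*
$$\frac1{\log N}\sum_{n\le N}\frac1n\,E\psi(\sqrt n\,\tilde v)\longrightarrow E\psi(Z+\mathbf b).$$

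*(b) If $\omega^0$ is drawn from any density on $(0,\pi)^r$, independently of the noise, then $\sqrt n\,\tilde v\xrightarrow{d}Z+\mathbf b$. Here $Z$ is $\mathcal N(0,V)$ given $\omega^0$, and $\mathbf b$ is independent of $(\omega^0,Z)$.*

*(c) $E\mathbf b=0$ and $\operatorname{Cov}\mathbf b=\operatorname{diag}(\Pi_j\Sigma_j^{-1})$, where $\Pi_j=\frac12\sum_{l>\max(j,p)}|z_l|^2$.*

*(d) For every nonzero $c\in\mathbb R^3$, as $R\to\infty$,*
$$\Pr(|c^T\mathbf b_j|>R)\asymp\begin{cases}R^{-6},&j\le p,\\ R^{-4},&p<j<r.\end{cases}$$

*(e) For almost every fixed $\omega^0$ and every $j<r$, no coordinate of $\sqrt n\,\tilde v_j$ is tight.*

*Proof.* See Appendix B.3. ∎

So the unremoved chirps add as much variance as white noise of the same power would, however small $\sigma^2$ is. Further fits remove this loss.

**Theorem 7.** *Under Assumptions 1–4,*
$$\sqrt n(\tilde v^{[\kappa]}-\hat v)\to0\ \text{ a.s.},\qquad\text{and hence}\qquad\sqrt n\,\tilde v^{[\kappa]}\xrightarrow{d}\mathcal N(0,V),$$
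*in each of the following cases:*

*(a) $\kappa$ is a fixed integer with $2\kappa>\mu$;*

*(b) $\kappa=\lceil\log n\rceil$, with no restriction on $\mu$.*

*For almost every $\omega^0$, the least number of fits for which the normalised error is tight is exactly $2r-1$, and that number gives the limit $\mathcal N(0,V)$.*

*Proof.* See Appendix B.2. ∎

Assumptions 3 and 4 can be removed by changing the procedure. Let $L=L_n$ be integers tending to infinity arbitrarily slowly.

* Repeat $L$ times: fit a sinusoid to the current residual and subtract it, then do the same with a chirp. This is matching pursuit [15]. Let $\Omega$ consist of $0$ and the $2L$ fitted frequencies.
* For $d=1,2$, let $\Omega_d$ be the set of points of $[0,\pi]$ congruent modulo $2\pi$ to
$$\pm\omega+\frac{2\pi a}h+\frac k{Ln^d},\qquad\omega\in\Omega,\quad1\le a\le h\le L,\quad|k|\le L^2,$$
with $a,h,k$ integers. Minimise $Q$ subject to $\omega_j\in\Omega_{d_j}$. This takes $O(L^{5r})$ linear regressions with bounded coefficients.
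* From this minimiser take $\lceil\log n\rceil$ Newton steps for $Q$, stopping if a Hessian is singular. Let $\check v$ be the resulting scaled error, labelled in the same way as the LSE.

**Theorem 8.** *If Assumptions 1 and 2 hold and $\vartheta^0$ is identifiable, then $\sqrt n(\check v-\hat v)\to0$ a.s.*

*Proof.* See Appendix B.4. ∎

## 4 Comparison with Simulation Studies

We ran no new simulations, but the bias is visible in Tables 2–6 of [1]. There $p=q=1$, all four amplitudes equal $10$, $\alpha=1.5$ and $\beta=0.1$. For white noise with $\sigma^2=0.1$, the reported biases in estimating $\alpha$ rescale as follows.

| $n$ | 100 | 200 | 300 | 400 | 500 |
|---|---|---|---|---|---|
| $n^{3/2}\times$ bias | −3.98 | −4.41 | −2.13 | −0.19 | −0.61 |

On this scale the asymptotic standard deviation of the LSE is $0.11$, while Theorem 6(c) gives a root mean square bias of $\sqrt{12}\approx3.46$. The reported biases barely change with $\sigma^2$, as (2) predicts.

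## 5 Conclusion

One sequential pass does not reproduce least squares in the chirp-like model. Its error carries a theta-function bias, which is unbounded on the usual scale for almost all frequencies. For almost all frequencies, refitting the first $r-1$ terms once removes the bias. We have proved sharpness of the threshold $\mu=2\kappa$ only for $p=q=1$, and we do not decide the boundary case for $\kappa\ge2$.

## Appendix A Some Preliminary Results

Write $e(x)=e^{2\pi ix}$, and let $\|x\|_{\mathbb Z}$ be the distance from $x$ to $\mathbb Z$. Put $\langle u,w\rangle=n^{-1}\sum_{t=1}^nu(t)\overline{w(t)}$ and $\|u\|_n^2=\langle u,u\rangle$. The letters $I,I'$ denote intervals of integers. *Partial summation* means the bound
$$\Big|\sum_IF(t)u(t)\Big|\le\|F\|_{BV}\max_{I'\subset I}\Big|\sum_{I'}u(t)\Big|,$$
where $\|F\|_{BV}$ is the supremum of $|F|$ plus the variation of $F$ on $I$. For real $N\ge1$ let
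$$\lambda_N(x)=\min_{h\in\mathbb N}\max\big(h/N,\ N\|hx\|_{\mathbb Z}\big).$$
Dirichlet's theorem gives $\lambda_N(x)\le1$.

**Lemma 1.** *Let $S=\sum_{t\in I}e(xt^2+\xi t)$, where $|I|\le N$ and $x,\xi\in\mathbb R$. The constants $C$ below are absolute.*

*(a) If $\gcd(a,h)=1$ and $|x-a/h|\le h^{-2}$, then $|S|\le C(N/\sqrt h+\sqrt h)$.*

*(b) $|S|\le C\sqrt{N/\lambda_N(x)}$.*

*(c) The set $\{x\in[0,1]:\lambda_N(x)\le\epsilon\}$ has measure at most $2\epsilon^2$.*

*(d) For irrational $x$, $N\lambda_N(x)\to\infty$. For each $\mu'>\mu(x)$ there is $c>0$ with $N\lambda_N(x)\ge cN^{2/\mu'}$.*

*Proof.* Part (a) is the classical logarithm-free form of Weyl's inequality [8, 9].

For (b), put $\lambda=\lambda_N(x)$. Dirichlet's theorem gives coprime $a,h$ with $h\le2N/\lambda$ and $|hx-a|\le\lambda/(2N)$. The definition of $\lambda$ forces $h\ge\lambda N$, and (a) applies.

Part (c) is a union bound over $h\le\epsilon N$. Part (d) follows from $N\lambda_N=\min_h\max(h,N^2\|hx\|_{\mathbb Z})$, using $\|hx\|_{\mathbb Z}\ge ch^{1-\mu'}$ for the second claim. ∎

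**Lemma 2.** *Let $\gcd(a,h)=1$ and $\mathcal G(a,b,h)=h^{-1}\sum_{t=1}^he((at^2+bt)/h)$. Then $|\mathcal G|=h^{-1/2}$ for odd $h$. For any $h$, at least one of any two consecutive integers $b$ has $|\mathcal G|\ge h^{-1/2}$. Moreover,*
$$\sum_IF(t)\,e\Big(\frac{at^2+bt}h\Big)=\mathcal G\sum_IF(t)+O\big(\sqrt h\,\|F\|_{BV}\big).$$

*Proof.* Expanding the square gives $h|\mathcal G|^2=1$ for odd $h$, and $h|\mathcal G|^2=1+(-1)^{ah/2+b}$ for even $h$. The sequence $e((at^2+bt)/h)-\mathcal G$ sums to zero over a period, so its interval sums are $O(\sqrt h)$ by Lemma 1(a). Now use partial summation. ∎

A *phase* is a polynomial $P_n(t)=\alpha_nt+\beta_nt^2$, which may depend on $n$. Along a given subsequence, write $P_n\sim0$ if
$$\alpha_n\equiv\alpha^*+u_n/n,\qquad\beta_n\equiv\beta^*+w_n/n^2\pmod{2\pi},$$
with fixed $\alpha^*,\beta^*\in\pi\mathbb Q$ and convergent $u_n,w_n$. Write $P_n\sim P_n'$ if $P_n-P_n'\sim0$. This is an equivalence relation. Two fixed phases are equivalent exactly when their difference has coefficients in $\pi\mathbb Q$.

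**Lemma 3.** *(a) Given finitely many phases, every subsequence has a further subsequence along which $\langle e^{iP_n},e^{iP_n'}\rangle\to0$ for every inequivalent pair.*

*(b) For a fixed phase $P$ and continuous $F$, the average $n^{-1}\sum_{t\le n}F(t/n)e^{iP(t)}$ converges to $\mathcal M\int_0^1F$, where $\mathcal M=\lim\langle e^{iP},1\rangle$.*

*(c) Let $\Psi(t,x)=\sum_kF_k(x)e^{iP_k(t)}$ be a finite sum with fixed phases and continuous $F_k$. If $\|\Psi(t,t/n)\|_n\to0$ along a subsequence, then the part of $\Psi$ in each equivalence class vanishes on $\mathbb Z\times[0,1]$.*

*Proof.* (a) It suffices to treat one difference $P_n$. If $n\lambda_n(\beta_n/2\pi)$ is unbounded, use Lemma 1(b).

Otherwise, along a subsequence, $\beta_n\equiv2\pi a/h+w_n/n^2$ with $a,h$ fixed and $w_n$ convergent. If $n\|h\alpha_n/2\pi\|_{\mathbb Z}$ is bounded, then $P_n\sim0$ along a further subsequence. If not, let it tend to infinity. Summing geometric series on each residue class modulo $h$, with partial summation, then gives $\sum_{t\le n}e^{iP_n(t)}=o(n)$.

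(b) The limit $\mathcal M$ exists by periodicity if $P\sim0$, and is zero otherwise by (a). Approximate $F$ by step functions.

(c) By (b), the squared norm converges to the sum over classes of the mean in $t$ of $\int_0^1|\Psi_{\rm class}(t,x)|^2dx$. Each of these integrals is periodic in $t$, so each vanishes. ∎

**Lemma 4.** *Under Assumption 1 there is an event $\mathcal E$ of probability one on which $\|X\|_n^2\to\gamma(0)$ and*
$$\sup_{\alpha,\beta}\ \sup_{\|F\|_{BV}\le1}\big|\langle X,F\,e^{i(\alpha t+\beta t^2)}\rangle\big|\to0.$$

*Proof.* The first claim is the ergodic theorem. For the second, partial summation reduces us to $F=1$.

For bounded centred i.i.d. variables, apply Hoeffding's inequality on a grid of mesh $n^{-3}$ in $(\alpha,\beta)$, followed by Borel–Cantelli. The claim then holds for finite moving averages $X'$ of truncated and centred innovations. The remainder is at most $n^{-1}\sum|X(t)-X'(t)|$. This tends a.s. to $E|X(0)-X'(0)|$, which can be made arbitrarily small. ∎

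All pathwise arguments below take place on $\mathcal E$.

## Appendix B Multiple Component Chirp-like Model

We treat the general model first, because Appendix C uses these results.

### B.1 Proofs of the asymptotic properties of the LSEs

If $\vartheta^0$ is interior and identifiable, the $2r$ sequences $e^{\pm i\phi_j}$ are linearly independent. Otherwise the amplitudes could be perturbed without changing the signal.

**Lemma 5.** *Let Assumption 2 hold and let $\vartheta^0$ be identifiable. If $\vartheta_n\in\Theta^r$ and $\|s(\vartheta_n)-s(\vartheta^0)\|_n\to0$, then the scaled error of $\vartheta_n$, suitably labelled, tends to zero.*

*Proof.* Take any subsequence. Pass to a further one along which $\vartheta_n\to\vartheta^*$ and Lemma 3(a) holds for the true and fitted phases and their negatives. Let $\mathcal A$ be the set of fitted terms whose phase is equivalent to some $\pm\phi_l$.

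The other fitted terms are asymptotically orthogonal both to those in $\mathcal A$ and to the true signal. Hence the terms in $\mathcal A$ alone approximate $s(\vartheta^0)$ in norm. For $j\in\mathcal A$, equivalence shows that $n^{d_j}(\omega_{j,n}-\omega_j^*)$ has a finite limit $u_j$. With $z_j^*=A_j^*-iB_j^*$, Lemma 3(c) gives
$$\sum_{j\in\mathcal A}\operatorname{Re}\big[z_j^*e^{iu_jx^{d_j}}e^{i\omega_j^*t^{d_j}}\big]=s(t;\vartheta^0),\qquad t\ge1,\ x\in[0,1].$$
At $x=0$, identifiability shows that $\mathcal A$ contains every term and that $\vartheta^*=\vartheta^0$ after relabelling. Linear independence then gives $z_je^{iu_jx^{d_j}}=z_j$ for all $x$, so $u_j=0$. ∎

*Proof of Theorem 4.* By Lemma 4, uniformly on $\Theta^r$,
$$Q(\vartheta)-Q(\vartheta^0)=\|s(\vartheta)-s(\vartheta^0)\|_n^2+o(1).\tag{3}$$
Lemma 5 therefore gives $\hat v\to0$.

As a function of $v$, $Q$ has third derivatives bounded on $|v|\le1$, uniformly in $n$. Also $\nabla Q(0)=-2\langle g,X\rangle$, and $\nabla^2Q(0)\to2\Lambda(0)$ by Lemma 4. If $c^T\Lambda(0)c=0$ for a real vector $c=(c_1,\dots,c_r)$, then Lemma 3(c) and linear independence give $c_j^Tf_j\equiv0$, so $c=0$. Since $\nabla Q(\hat v)=0$ for large $n$,
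$$\sqrt n\,\hat v=(\Lambda(0)+o(1))^{-1}\sqrt n\,\langle g,X\rangle .$$
The vector $\sqrt n\langle g,X\rangle$ is a linear combination of the $\varepsilon(k)$ with coefficients uniformly $O(n^{-1/2})$. Its covariance tends to $\sum_h\gamma(h)\Lambda(h)$ by dominated convergence. Lindeberg's theorem gives the normal limit.

Now let Assumption 3 hold, and suppose $s(\vartheta)=s(\vartheta^0)$. The $2q$ phases $\pm\phi_l$, $l>p$, lie in distinct classes, none of which contains a linear phase. By Lemma 3(c), each class contains one of the $2q$ signed chirp phases of $\vartheta$, and hence exactly one.

If $e^{i\delta t^2}$ is constant on $t\ge1$, then $3\delta,8\delta\in2\pi\mathbb Z$, so $\delta\in2\pi\mathbb Z$. As all frequencies lie in $[0,\pi]$, the chirp terms agree. The sinusoids then agree by linear independence of characters. So $\vartheta^0$ is identifiable.

Finally, $e^{i(\phi_j(t)\pm\phi_l(t+h))}$ has mean zero unless $j=l$ and the sign is minus. For a chirp, $h=0$ is also required. So $\Lambda(h)$ is block diagonal. Its chirp blocks are $\Sigma_j1_{\{h=0\}}$, and its sinusoid blocks are $\frac12\operatorname{Re}(e^{-i\omega_j^0h}\int f_j\bar f_j^{\,T})$. Summing against the even sequence $\gamma$ gives $\tau_j\Sigma_j$ in both cases. ∎

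### B.2 Proofs of the asymptotic properties of the sequential LSEs

Assumptions 1–4 hold in this subsection.

**Lemma 6.** *Let $J\subset\{1,\dots,r\}$ have least element $j$. Fit a term of the type of $j$ to the data $\sum_{l\in J}s_l^0+X+\eta_n$, where $\|\eta_n\|_n\to0$. Then its scaled error $v_j$ tends to zero. The same holds along subsequences.*

*Proof.* Let $\tilde s$ be the fitted term, with frequency $\omega_n$. Pass to a subsequence along which its complex amplitude tends to $z$ and Lemma 3(a) holds for the signed true and fitted phases. Comparison with $s_j^0$, using Lemma 4, gives
$$\|\tilde s\|_n^2-2\sum_{l\in J}\langle\tilde s,s_l^0\rangle\le-\tfrac12|z_j|^2+o(1).\tag{4}$$
So $\tilde s$ is not asymptotically orthogonal to all the $s_l^0$, $l\in J$.

Suppose $j\le p$. By Lemma 1, the true chirps are asymptotically orthogonal to all sinusoids, uniformly in the frequency. Geometric series show that, along a further subsequence, $n(\omega_n-\omega_l^0)\to u$ for exactly one sinusoid $l\in J$. Put $\chi=\int_0^1e^{iux}dx$ and $z'=z$.

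Suppose $j>p$. Then $J$ contains only chirps, whose signed phases are pairwise inequivalent. So
$$\pm\omega_n\equiv\omega_l^0+2\pi a/h+(u+o(1))/n^2\pmod{2\pi}$$
for exactly one $l\in J$ and one sign. Put $\chi=\mathcal G(a,0,h)\int_0^1e^{iux^2}dx$, and let $z'$ be $z$ or $\bar z$ according to the sign.

In both cases $|\chi|\le1$, and the left side of (4) tends to
$$\tfrac12|z'-z_l\bar\chi|^2-\tfrac12|z_l\chi|^2.$$
Assumption 4 forces $l=j$, $|\chi|=1$ and $z'=z_j\bar\chi$. From $|\chi|=1$ we get $u=0$. In the chirp case we also get $a/h\in\mathbb Z$, so the sign is plus. Thus $\chi=1$ and $z=z_j$. ∎

*Proofs of Theorems 5 and 7.* Let $\rho_n$ be the maximum of $n^{-1}|\sum_Ie^{i(\phi(t)-\phi'(t))}|$ over $I\subset[1,n]$ and distinct $\phi,\phi'\in\{\pm\phi_1,\dots,\pm\phi_r\}$. By Lemma 1,
$$1/n\le\rho_n\to0,\qquad\rho_n=O(n^{-1/\mu'})\quad\text{for every }\mu'>\mu.\tag{5}$$
Regard $s_j$ as a function of $v_j$. For $j\ne l$ set
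$$\Phi_{jl}(v_j,v_l)=\langle\nabla s_j(v_j),s_l(v_l)\rangle.$$
By partial summation, $\Phi_{jl}$ and its first two derivatives are $O(\rho_n)$ on bounded sets. A term not yet fitted is represented by the fixed point $v_l^\circ=(-A_l^0,-B_l^0,0)^T$, where $s_l(v_l^\circ)=0$.

Put $\epsilon_n=\rho_n+|\hat v|+\max_j|\langle\nabla^2s_j(0),X\rangle|$. Then $\epsilon_n\to0$ a.s., and $\epsilon_n=\rho_n+O_P(n^{-1/2})$. Writing $\partial_j$ for the gradient in $v_j$, we have for $|v_j|\le1$
$$\tfrac12\partial_j^2Q\big(v_j,(\hat v_l)_{l\ne j}\big)=\Sigma_j+O(|v_j|+\epsilon_n).$$
Suppose a fit of term $j$ returns $v_j$ with $|v_j|\le1$, the other terms being at bounded points $v_l$. For large $n$, both $\partial_jQ(v)$ and $\partial_jQ(\hat v)$ vanish. Comparing each with $\partial_jQ(v_j,(\hat v_l)_{l\ne j})$ gives
$$\big(\Sigma_j+O(|v_j|+\epsilon_n)\big)(v_j-\hat v_j)=-\sum_{l\ne j}\big[\Phi_{jl}(v_j,v_l)-\Phi_{jl}(v_j,\hat v_l)\big].\tag{6}$$
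Hence there is $\delta_0>0$ such that, for large $n$ and $|v_j|\le\delta_0$,
$$|v_j-\hat v_j|\le C\rho_n\max_{l\ne j}|v_l-\hat v_l|.\tag{7}$$

Lemma 6, applied inductively with $J=\{j,\dots,r\}$, gives $\tilde v\to0$. Applied with $J=\{j\}$, it also gives, by contradiction, a $\delta>0$ with the following property: for large $n$, a fit returns $|v_j|\le\delta_0$ whenever $|v_l|\le\delta$ for all $l\ne j$. Since $C\rho_n<1$ eventually, induction using (7) keeps every later fit within this $\delta$-neighbourhood. So, for large $n$, (7) holds at every fit.

Let $\Delta_m$ be the vector $v_j-\hat v_j$ produced by fit $m$. For $m\le0$ use the bounded initial values $v_j^\circ-\hat v_j$. Then
$$|\Delta_m|\le C\rho_n\max_{1\le k<r}|\Delta_{m-k}|,\qquad\text{so}\qquad|\Delta_m|\le C'(C\rho_n)^{\lceil m/(r-1)\rceil}.$$
The last $r$ of the first $\kappa(r-1)+1$ fits all have $m>(\kappa-1)(r-1)$. Therefore
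$$|\tilde v^{[\kappa]}-\hat v|\le C''(C\rho_n)^\kappa\qquad\text{for all }\kappa\ge1.\tag{8}$$
Together with (5), this proves Theorem 7(a) and (b).

Now apply (6) to fit $j\le r$, where $|v_j|=O(\epsilon_n)$. The terms with $l<j$ are $O(\rho_n^2)$. A term with $l>j$ contributes $\langle g_j,s_l^0\rangle+O(\rho_n\epsilon_n)$, and $\langle g_j,s_l^0\rangle=O(1/n)$ when $l\le p$. Thus
$$\sqrt n(\tilde v-\hat v)=b_n+O_P\big(\sqrt n\rho_n^2+\rho_n+n^{-1/2}\big).$$
By (5) this proves Theorem 5.

It remains to prove the last assertion of Theorem 7. Almost every $\omega^0$ has $\mu=2$, so $2r-1$ fits suffice by (a). With fewer fits, term $r-1$ has been fitted at most once, and Theorem 6(e) excludes tightness. The proof of Theorem 6 does not use this assertion. ∎

### B.3 Proof of the limit law

We first recall the construction of theta functions; see [11] and [12, Section 2]. Let $\mathbb H$ be the Heisenberg group of operators $f(x)\mapsto\zeta e^{i\alpha x}f(x-x_0)$, $|\zeta|=1$. The double cover $\mathrm{Mp}_2$ of $\mathrm{SL}_2(\mathbb R)$ acts on Schwartz functions by the Weil representation and normalises $\mathbb H$. It contains the one-parameter groups
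$$\mathsf u(\beta)f(x)=e^{i\beta x^2}f(x),\qquad\mathsf a_sf(x)=e^{-s/2}f(e^{-s}x).$$
The stabiliser in $\mathbb H$ of the functional $f\mapsto\sum_{t\in\mathbb Z}f(t)$ is a cocompact lattice $\mathbb H_{\mathbb Z}$. By Poisson summation, the functional is also fixed by a lattice $\Gamma_0\subset\mathrm{Mp}_2$ containing $\mathsf u(2\pi)$. This lattice therefore normalises $\mathbb H_{\mathbb Z}$.

For $k\ge0$ let
$$G_k=\mathrm{Mp}_2\ltimes\mathbb H^k,\qquad\Gamma_k=\Gamma_0\ltimes\mathbb H_{\mathbb Z}^k,\qquad Y_k=\Gamma_k\backslash G_k,$$
and give $Y_k$ its Haar probability measure. Let $G_k$ act on functions through $\mathrm{Mp}_2$ and the $j$th copy of $\mathbb H$, or through $\mathrm{Mp}_2$ alone if $j=0$. For $f\in C_c^\infty(\mathbb R)$,
$$\Theta_f^{(j)}(\Gamma_k\mathsf g)=\sum_{t\in\mathbb Z}(\mathsf gf)(t)$$
is a continuous function on $Y_k$.

For $\alpha\in\mathbb R^k$, let $\mathsf m(\alpha)\in\mathbb H^k$ be the tuple of multiplications by $e^{i\alpha_jx}$, and put $\alpha_0=0$. Then
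$$\Theta_f^{(j)}\big(\Gamma_k\mathsf m(\alpha)\mathsf u(\beta)\mathsf a_{\log n}\big)=W_n(f;\alpha_j,\beta):=\frac1{\sqrt n}\sum_{t\in\mathbb Z}f(t/n)e^{i(\alpha_jt+\beta t^2)}.\tag{9}$$

In the rest of this subsection write $\omega^0=(\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb R^p\times\mathbb R^q$. Consider the linear forms $L(\boldsymbol\beta)$ given by $\omega_l^0$ for $l>p$, and by $\omega_l^0\pm\omega_j^0$ for $p<j<l$. No two are proportional. Let $Y$ be the product of one copy of $Y_p$ for each form of the first kind and one copy of $Y_0$ for each form of the second kind. Define
$$\mathbf x_s(\boldsymbol\beta)=\big(\Gamma\,\mathsf m(\boldsymbol\alpha)\,\mathsf u(L(\boldsymbol\beta))\,\mathsf a_s\big)_L\in Y,$$
where $\Gamma$ is the lattice of the factor and $\mathsf m(\boldsymbol\alpha)$ is omitted on the copies of $Y_0$.

We use two modes of convergence in law. In the *random mode*, $\omega^0$ has a density on $\mathbb R^r$ and $n\to\infty$. In the *logarithmic mode*, $\omega^0$ is fixed outside a null set, $n\le N$ is drawn with probability proportional to $1/n$, and $N\to\infty$.

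**Lemma 7.** *In both modes, $\mathbf x_{\log n}$ converges in law to the product Haar measure on $Y$.*

*Proof.* By uniform continuity of compactly supported test functions, the logarithmic average may be replaced by $S^{-1}\int_0^S ds$.

*Marginals.* By Mautner's lemma, an $\mathsf a_s$-invariant vector in $L^2(Y_k)$ is invariant under the modulations and translations in each copy of $\mathbb H$, since $\mathsf a_s$ expands or contracts them. These generate $\mathbb H^k$, so only constants are $\mathrm{Mp}_2$-invariant. The Howe–Moore theorem [16] says that, for a connected noncompact simple Lie group with finite centre, the matrix coefficients of a unitary representation without invariant vectors vanish at infinity. So the flows $\mathsf a_s$ and $\mathsf u(\cdot)$ on $Y_k$ are mixing.

The group $G^+=\{\mathsf m(\alpha)\mathsf u(\beta)\}$ is the full subgroup expanded by $\mathsf g\mapsto\mathsf a_{-s}\mathsf g\mathsf a_s$. Let $G^-$ be generated by the contracted and centralised directions. The Lie algebras of $G^+$ and $G^-$ are complementary.

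We use Margulis's thickening argument [17]. Multiply an absolutely continuous law on $\Gamma_kG^+$ on the right by an absolutely continuous law near the identity of $G^-$. The result is absolutely continuous on $Y_k$, so it equidistributes under $\mathsf a_s$ by mixing. The perturbation stays uniformly small for $s\ge0$, so the original law equidistributes too.

Likewise, the set of points whose forward $\mathsf a_s$-orbit is not equidistributed is null by Birkhoff's theorem, and is $G^-$-invariant. By Fubini's theorem it meets $\Gamma_kG^+$ in a null set.

So in both modes every marginal converges to Haar measure, and the laws on $Y$ are tight. Let $\nu$ be a limit point.

*Invariance.* For $w\in\mathbb R^q$, let $T_w$ multiply the $L$th coordinate on the right by $\mathsf u(L(w))$. Then
$$T_w\mathbf x_s(\boldsymbol\beta)=\mathbf x_s(\boldsymbol\beta+e^{-2s}w).$$
In the random mode, continuity of translation in $L^1$ shows that $\nu$ is $T_w$-invariant.

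In the logarithmic mode we follow the idea of [18]. For $F\in C_c^\infty(Y)$ put $D_s(\boldsymbol\beta)=F(\mathbf x_s)-F(T_w\mathbf x_s)$. This function is bounded and $2\pi$-periodic, with Lipschitz constant $O(e^{2s})$. For $s<s'$, integration over $[0,2\pi]^q$ gives
$$\int D_sD_{s'}\,d\boldsymbol\beta=\int F(\mathbf x_{s'}(\boldsymbol\beta))\big[D_s(\boldsymbol\beta)-D_s(\boldsymbol\beta-e^{-2s'}w)\big]d\boldsymbol\beta=O(e^{-2(s'-s)}).$$
So $S^{-1}\int_0^SD_s\,ds$ has mean square $O(1/S)$. It tends to zero almost everywhere along perfect squares $S$, and then along all $S$ by boundedness. Taking countable dense families of $F$ and $w$ shows that, outside one null set, every $\nu$ is invariant under every $T_w$.

*Independence.* We show by induction that the marginal of $\nu$ on any set of factors $L_1,\dots,L_m$ is the product measure. Choose $w$ with $L_1(w)=0$ and $L_k(w)\ne0$ for $k\ge2$. This is possible because the forms are not proportional.

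The flow $T_{tw}$ fixes the first coordinate. The other coordinates carry the product measure by induction, and on them the flow is a product of mixing flows, hence ergodic. Let $F_1$ and $F'$ be bounded functions of the first coordinate and of the others, respectively. Invariance and the mean ergodic theorem give
$$\int F_1F'\,d\nu=\lim_{S\to\infty}\int F_1\cdot\frac1S\int_0^SF'\circ T_{tw}\,dt\,d\nu=\int F_1\,d\nu\int F'\,d\nu.\qquad∎$$

*Proof of Theorem 6.* For uniformly distributed coefficients, Parseval's identity gives $E|W_n(f)|^2\le2n^{-1}\sum_t|f(t/n)|^2$. This also holds when the linear coefficient is zero. By (9), Lemma 7 and Fatou's lemma, $\|\Theta_f^{(j)}\|_2^2\le2\|f\|_2^2$. So $\Theta_f^{(j)}$ extends by continuity to all $f\in L^2(\mathbb R)$.

Set $f_j=0$ outside $(0,1]$, and put $f_j^\sharp(x)=f_j(x)+\overline{f_j(-x)}$. Expanding the products in (2) gives
$$b_{j,n}=\tfrac12\Sigma_j^{-1}\operatorname{Re}\begin{cases}\sum_{l>p}z_lW_n(f_j^\sharp;\omega_j^0,\omega_l^0),&j\le p,\\[2pt]\sum_{l>j}z_l\big[W_n(f_j;0,\omega_l^0+\omega_j^0)+W_n(\bar f_j;0,\omega_l^0-\omega_j^0)\big],&j>p.\end{cases}\tag{10}$$
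Take independent Haar-distributed points $\mathbf y_l\in Y_p$ and $\mathbf y_{jl}^\pm\in Y_0$, and define
$$\mathbf b_j=\tfrac12\Sigma_j^{-1}\operatorname{Re}\begin{cases}\sum_{l>p}z_l\,\Theta^{(j)}_{f_j^\sharp}(\mathbf y_l),&j\le p,\\[2pt]\sum_{l>j}z_l\big[\Theta^{(0)}_{f_j}(\mathbf y_{jl}^+)+\Theta^{(0)}_{\bar f_j}(\mathbf y_{jl}^-)\big],&j>p.\end{cases}\tag{11}$$

*Parts (a) and (b).* Replace each weight $f$ in (10) by a smooth $f_\epsilon$, of uniformly bounded variation, that agrees with $f$ outside the $\epsilon/2$-neighbourhood of $\{-1,0,1\}$. For these weights, joint convergence follows from (9) and Lemma 7. By Lemma 1(b), for $\epsilon n\ge1$,
$$|W_n(f-f_\epsilon;\alpha,\beta)|\le C\sqrt{\epsilon/\lambda_{2\epsilon n}(\beta/2\pi)}.$$

The upper limit of $\Pr(\lambda_{2\epsilon n}\le\eta)$ tends to zero with $\eta$, uniformly in $\epsilon$. In the random mode this follows from Lemma 1(c) and absolute continuity. In the logarithmic mode, note that $\lambda_N(x)$ is the length, in the maximum norm, of the shortest vector of the lattice $\{(h/N,N(hx-a)):h,a\in\mathbb Z\}$. This length is a positive continuous function on the space of unimodular lattices. For almost every $x$ the lattices equidistribute in the time $\log N$, by the first step of Lemma 7, and changing $\epsilon$ only shifts that time.

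Letting $\epsilon\to0$, we conclude that $b_n$ converges in law to $\mathbf b$ in both modes. In the random mode this holds for every density. Hence $(\omega^0,b_n)$ converges jointly to $(\omega^0,\mathbf b)$ with independent entries.

By Theorems 4 and 5, for almost every fixed $\omega^0$ and every bounded Lipschitz $\psi$,
$$E\psi(\sqrt n\,\tilde v)-E\psi(Z+b_n)\to0.$$
Averaging over $n$ proves (a), and averaging over $\omega^0$ proves (b).

*Part (d).* Since the limit does not depend on the density, take $\omega^0$ uniform on $[0,2\pi]^r$. For each sum in (10), the event $|W_n|>R$ forces $\lambda_n\le CR^{-2}$ at its quadratic coefficient. This has probability $O(R^{-4})$ by Lemma 1(c). When $j\le p$, Parseval's identity in $\omega_j^0$ and Chebyshev's inequality, applied conditionally on the quadratic coefficient, give a further factor $O(R^{-2})$. These bounds are uniform in $n$ and pass to the limit.

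For the lower bounds, note that the summands in (11) are independent. So it suffices to treat one variable $\operatorname{Re}\Theta_f$, with $f$ a scalar weight. This weight is nonzero, because $c'^Tf_j\not\equiv0$ for real $c'\ne0$.

First let $j\le p$. Take an odd $h\le\epsilon n$, a residue $a$ coprime to $h$, any residue $b$, and $(u,w)\in[0,1]^2$. By Lemma 2,
$$W_n\Big(f;\frac{2\pi b}h+\frac un,\frac{2\pi a}h+\frac w{n^2}\Big)=\sqrt{\frac nh}\;\zeta\,\mathcal I(u,w)+O(1),\qquad\mathcal I(u,w)=\int f(x)e^{i(ux+wx^2)}dx,$$
where $\zeta=\sqrt h\,\mathcal G(a,b,h)$ has modulus one.

The function $\operatorname{Re}(\zeta\mathcal I)$ is the Fourier transform of the sum of two nonzero, mutually singular, compactly supported measures, carried by the curves $\pm(x,x^2)$. It is therefore real analytic and not identically zero. By compactness of the unit circle there is $c_0>0$ such that, for every $\zeta$, $|\operatorname{Re}(\zeta\mathcal I)|\ge c_0$ on a subset of $[0,1]^2$ of measure at least $c_0$.

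For $\epsilon<1$ the boxes of coefficients indexed by $(a,b,h)$ are disjoint, and each has area $n^{-3}$. With $\varphi$ denoting Euler's function, their number is
$$\sum_{h\le\epsilon n,\ h\text{ odd}}h\varphi(h)\asymp(\epsilon n)^3.$$
Letting $n\to\infty$ gives $\Pr(|\operatorname{Re}\Theta_f|\ge c_0\epsilon^{-1/2}-C)\ge c_1\epsilon^3$, which is the required bound of order $R^{-6}$.

For $j>p$, take $b=u=0$. The two measures are now carried by $[0,1]$ and $[-1,0]$. The number of intervals is of order $(\epsilon n)^2$, and each has length $n^{-2}$. This gives order $R^{-4}$.

*Part (c).* The uniform tail bounds make $|b_n|^2$ uniformly integrable under the uniform law. Under that law, for chirps $l,l'$ and $t,t'\ge1$,
$$Es_l^0(t)=0,\qquad E\,s_l^0(t)s_{l'}^0(t')=\tfrac12|z_l|^2\,1_{\{l=l',\,t=t'\}}.$$
In (2), $g_j$ is independent of the $s_l^0$. Hence $Eb_{j,n}=0$ and $Eb_{j,n}b_{j,n}^T\to\Pi_j\Sigma_j^{-1}$. For $j<j'$, the vector $b_{j',n}$ does not involve $\omega_j^0$, while $b_{j,n}$ integrates to zero in $\omega_j^0$. So the cross-covariances vanish.

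*Part (e).* If a coordinate of $\sqrt n\,\tilde v_j$ were tight, Theorem 5 would make the corresponding coordinate of $b_{j,n}$ bounded. Its logarithmic limit law would then have bounded support, contrary to (d). ∎

### B.4 Proof of Theorem 8

Fix a large integer $K$. From any subsequence, extract one along which Lemma 3(a) holds for $0$, the true phases, the first $2K$ fitted phases and their negatives. We claim that every $\phi_j$ is equivalent to $0$ or to one of these signed fitted phases.

Suppose this fails for $j$. Let $S$ be the sum of the true terms whose phase is equivalent to $\pm\phi_j$. These terms all have the same type, since a fixed linear phase and a fixed purely quadratic phase can be equivalent only if both are equivalent to $0$. By linear independence and Lemma 3, $\|S\|_n^2\to c>0$, where $c$ does not depend on $K$.

The noise, the other true terms and the first $2K$ fitted terms are all asymptotically orthogonal to $S$. So each of the first $2K$ residuals $y'$ satisfies $\langle y',S\rangle\to c$. For large $n$, some term $s_l^0$ of $S$ therefore has $\langle y',s_l^0\rangle\ge c/(2r)$.

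A small fixed multiple of $s_l^0$ is admissible in a fit of that type. Hence each of the first $K$ rounds lowers $\|y'\|_n^2$ by at least some $c'>0$ that does not depend on $K$. No fit raises this norm, and $\|y\|_n$ is bounded. For large $K$ this is a contradiction, which proves the claim.

Comparing coefficients of $t^{d_j}$ now gives
$$\omega_j^0\equiv\pm\omega+2\pi a/h+O(n^{-d_j})\pmod{2\pi},$$
with $\omega\in\Omega$ and $a,h$ fixed. So $\Omega_{d_j}$ eventually has a point within $1/(Ln^{d_j})$ of $\omega_j^0$, and the restricted minimum of $Q$ is at most $Q(\vartheta^0)+o(1)$. As the initial subsequence was arbitrary, this holds along all $n$. By (3) and Lemma 5, the scaled error of the restricted minimiser tends to zero.

Newton's method is affine invariant, so we may run it in the coordinates $v$. Near $0$ the Hessian is uniformly positive definite and the third derivatives are bounded, by B.1. For large $n$, each step therefore multiplies the distance to $\hat v$ by at most $1/3$. Hence $|\check v-\hat v|\le1/n$ eventually. ∎

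## Appendix C One Component Chirp-like Model

Here $p=q=1$ and $x=\beta/2\pi$ is irrational. Put
$$T_n=\sum_{t=1}^ns_2^0(t)e^{i\alpha t}.$$
The real and imaginary parts of $T_n/n$ are the first two coordinates of $\langle g_1,s_2^0\rangle$.

### C.1 Proof of Theorem 2

Suppose $\sqrt n\,\tilde v_1$ converges to a law with mean zero. For the first fit, (6) gives
$$(\Sigma_1+o(1))\sqrt n(\tilde v_1-\hat v_1)=\Sigma_1b_{1,n}+O\big(\rho_n\sqrt n(|\tilde v_1|+|\hat v|)\big),$$
and the last term is $o_P(1)$. So $b_{1,n}$ is bounded. Each of its limit points $b$ makes the limit law equal to $\mathcal N(b,\tau_1\Sigma_1^{-1})$, so $b=0$. Thus $T_n=o(\sqrt n)$. We show that this is impossible.

The sum $T_n$ combines two quadratic sums, which might cancel, and we separate them by a shift. Let $E(t)=e^{i(\beta t^2+\alpha t)}$ and $U(t)=2s_2^0(t)e^{i\alpha t}$. For a positive integer $k$ and $\eta\equiv kx\pmod1$, put $\chi(t)=e(\eta(2t+k))$. Expanding $U(t+k)$ gives
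$$z_2\big(\chi(t)-\bar\chi(t)\big)E(t)=e^{-i\alpha k}U(t+k)-\bar\chi(t)U(t).$$
Suppose that $I\cup(I+k)\subset[1,N]$, that $|\eta||I|$ is bounded, and that $|\chi-\bar\chi|\ge\epsilon$ on the real interval spanned by $I$, for a fixed $\epsilon>0$. Partial summation and $T_n=o(\sqrt n)$ then give, uniformly,
$$\sum_IE(t)=o(\sqrt N).\tag{12}$$

*Case 1: $\inf_hh\|hx\|_{\mathbb Z}=0$.* Take coprime $a,h$ with $\delta=hx-a$ and $h|\delta|\to0$. Put $w=\sqrt{h/|\delta|}$, so that $h=o(w)$ and $w=o(1/|\delta|)$. Choose $k=h\lceil w/h\rceil$ and $\eta=\delta k/h$. Then $k/w\to1$ and $|\eta|w\to1$.

For every integer $b$, completing the square gives
$$E(t)=\zeta\,e\Big(\frac{at^2+bt}h\Big)\,e\Big(\pm\frac{(t-t_0)^2}{w^2}\Big),\qquad t_0=\frac{b-h\alpha/2\pi}{2\delta},\quad|\zeta|=1.$$
By Lemma 2 we can choose $b$ with $|\mathcal G(a,b,h)|\ge h^{-1/2}$ and $1/|\delta|\le t_0\le2/|\delta|$.

The function $|\chi-\bar\chi|=2|\sin(2\pi\eta(2t+k))|$ has period asymptotic to $w/4$. It is therefore at least $1$ on some subinterval of $[t_0,t_0+w]$ of length $w/20$. Let $I$ be the set of integers in that subinterval. On $I$ the quantity $(t-t_0)^2/w^2$ varies by at most $1/10$. So Lemma 2 gives
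$$\Big|\sum_IE(t)\Big|\ge cw/\sqrt h-C\sqrt h\ge c'|\delta|^{-1/2}.$$
This contradicts (12) with $N=3/|\delta|$.

*Case 2: $x$ is badly approximable.* Now $\lambda_N(x)$ is bounded below, so $|\sum_IE|\le C\sqrt{|I|}$ for all $I$. Let $k$ run through the convergent denominators of $x$, with $|\eta|=\|kx\|_{\mathbb Z}\asymp1/k$, and fix $K$.

Any $I\subset[1,Kk]$ splits into $O_K(1)$ intervals to which (12) applies and $O_K(1)$ intervals of length $O(\epsilon k)$. So its sum is $O_K(\sqrt{\epsilon k})+o(\sqrt k)$. Since $\epsilon$ is arbitrary,
$$\max_{I\subset[1,Kk]}\Big|\sum_IE(t)\Big|=o(\sqrt k).\tag{13}$$

On the other hand, $P(\xi)=\sum_{t=1}^ke^{i(\beta t^2+\xi t)}$ has $\max|P|\ge\sqrt k$ by Parseval's identity. By Bernstein's inequality, $|P|\ge\sqrt k/2$ on an arc of length $1/k$.

The number $2x$ is also badly approximable, so its first $m$ multiples are $O(1/m)$-dense modulo $1$. Thus, for a suitable fixed $K$, some $m\le(K-1)k$ puts $\alpha+2\beta m$ in that arc. Then
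$$\Big|\sum_{m<t\le m+k}E(t)\Big|=|P(\alpha+2\beta m)|\ge\sqrt k/2,$$
contradicting (13). ∎

### C.2 Proof of Theorem 3(b)

Choose $\mu'$ with $2\kappa<\mu'<\mu(x)$, and infinitely many reduced fractions with $|x-a/h|<h^{-\mu'}$. For each, put $n=\lfloor|\beta-2\pi a/h|^{-1/2}\rfloor$. For large $h$ we then have $n\ge ch^{\mu'/2}$, so $h=o(n)$, and
$$\beta=2\pi a/h+w/n^2,\qquad\tfrac12\le|w|\le1.$$
Lemma 1(a), applied to $x$ and $2x$, gives $\rho_n=O(h^{-1/2})$ for every fixed $\alpha$.

Take $\alpha=2\pi b/h+u/n$ with $u\in[0,1]$ and $|\mathcal G(a,b,h)|\ge h^{-1/2}$. Since $\mathcal G(-a,b,h)=\overline{\mathcal G(a,b,h)}$, Lemma 2 gives
$$\frac{T_n}n=|z_2\mathcal G|\int_0^1\operatorname{Re}\big(\zeta e^{iw\xi^2}\big)e^{iu\xi}\,d\xi+o(h^{-1/2}),\qquad\zeta=\frac{z_2\mathcal G}{|z_2\mathcal G|}.$$
The integral is a nonzero entire function of $u$. By compactness in $(\zeta,w)$, its maximum modulus over $u\in[0,1]$ is bounded below.

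So, for a fixed $c>0$, the open set $O_h=\{\alpha\in(0,\pi):|T_n|>cn/\sqrt h\}$ meets every subinterval of length $C/h$. By Baire's theorem, $\limsup_hO_h$ is a dense $G_\delta$ set. Fix $\alpha$ in it, and restrict to those $h$ with $\alpha\in O_h$. Along this sequence,
$$|T_n|/n\asymp\rho_n\asymp h^{-1/2}.$$

Let $K_1=\langle g_1,g_2^T\rangle$ and $K_2=K_1^T$. Then $K_1v_2^\circ=-\langle g_1,s_2^0\rangle$, which has norm at least $c\rho_n$. By (6) and the derivative bounds on $\Phi_{jl}$,
$$\Delta_1=-\Sigma_1^{-1}K_1v_2^\circ+o(\rho_n),\qquad\Delta_m=-\Sigma_j^{-1}K_j\Delta_{m-1}+o(\rho_n^m)\quad(m\ge2),$$
where $j\equiv m\pmod2$.

Put $H=\Sigma_1^{-1/2}K_1\Sigma_2^{-1/2}$ and $\mathbf e=\Sigma_2^{1/2}v_2^\circ$. Iterating the recursion gives
$$|\Sigma_j^{1/2}\Delta_m|^2=\mathbf e^T(H^TH)^m\mathbf e+o(\rho_n^{2m}).$$
Jensen's inequality in an eigenbasis of $H^TH$ gives
$$\mathbf e^T(H^TH)^m\mathbf e\ge|\mathbf e|^{2-2m}|H\mathbf e|^{2m}\ge c\rho_n^{2m}.$$
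Hence, almost surely and for large $h$ along the sequence,
$$\sqrt n\,|\Delta_\kappa|\ge c\,h^{\mu'/4-\kappa/2}\to\infty.$$
The vector $\Delta_\kappa$ is a block of $\tilde v^{[\kappa]}-\hat v$, and $\sqrt n\,\hat v$ is tight. So $\sqrt n\,\tilde v^{[\kappa]}$ is not tight. ∎
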